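# Student Confidence Balls in Hilbert Space for Distributed Inference with Two or More Heterogeneous Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In divide-and-conquer estimation, a scalar parameter can be assessed by applying Student's interval to the local estimates. We prove that the same formula, with absolute values replaced by a Hilbert norm and the critical value unchanged, is valid for vectors and functions. The local errors are assumed independent, centered and Gaussian, with arbitrary, unknown and unequal covariance operators. The guarantee holds for every number $S\ge2$ of machines, every finite or infinite dimension, and every level $\alpha\le0.05$. The critical value cannot be lowered. This extends the Bakirov–Székely theorem, on which $t$-statistic inference with few heterogeneous groups rests, from the real line to separable Hilbert spaces. For $S\ge5$ we prove more: joint miscoverage never exceeds the worst coordinatewise miscoverage. For correctly specified quantile regression under standard regularity conditions, we obtain asymptotically valid $L^2$ balls for the whole coefficient process when $Sm^4\log^3n=o(n)$, where $m$ is the number of regressors and $n$ the local sample size.

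## 1. Introduction

When data are stored on several machines, the simplest way to estimate a parameter is to estimate it locally and average. Volgushev, Chao and Cheng (2019), henceforth VCC, determined when this preserves the limit law of the quantile regression process. That law is not pivotal, so their Section 4.1 turns to inference from the local estimates alone. For a scalar contrast, Student's interval works with any $S\ge2$ identically distributed sub-samples.

VCC identify two obstacles to going further. The multivariate version needs more machines than parameters, and the construction does not readily extend to a continuum of quantiles or to the conditional distribution function. They treat such targets by a bootstrap that requires $S\to\infty$. Their theory also assumes that all machines sample the same population, which is rarely true when the machines are hospitals, regions or time periods.

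For scalar parameters, heterogeneity is harmless. Bakirov and Székely (2006) proved that Student's test keeps its level under arbitrary unequal variances when $\alpha\le0.083$. Ibragimov and Müller (2010) made this a general method for inference with few groups. Their theorem concerns one parameter at a time.

For several parameters, the available results need something more.

- Székely and Bakirov (2003) showed that the $\chi^2_1$ critical value bounds every nonnegative Gaussian quadratic form of mean one, for $\alpha\le0.215$. The total variance must be known.
- For identically distributed vectors, Geisser and Greenhouse (1958) proposed the $F_{1,S-1}$ critical value on the basis of a moment approximation.
- The distributed bootstraps of Yu, Chao and Cheng (2020) assume identically distributed data. They need either many machines or individual observations at the master.
- Sign changes allow heterogeneity and general norms. See Arlot, Blanchard and Roquain (2010), Canay, Romano and Shaikh (2017), Hagemann (2023), and the finite-sample regions of Zinovev (2026). However, a nonrandomized two-sided sign-change test cannot reject at the 5% level unless $S\ge6$.

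Our main result removes the restrictions on dimension, number of machines and homogeneity together. Let $U_1,\dots,U_S$ be independent centered Gaussian elements of a separable Hilbert space, with average $\bar U$. For all $S\ge2$ and $\alpha\le0.05$,
$$
P\bigg(S\|\bar U\|^2>\frac{t^2_{S-1,1-\alpha/2}}{S-1}\sum_{s=1}^S\|U_s-\bar U\|^2\bigg)\le\alpha .
\tag{1.1}
$$
Thus Student's original model is least favorable among all dimensions and all collections of covariance operators. We know of no earlier proof of (1.1) for vectors with unequal covariances.

The covariance operators need not commute, and the two sides of the inequality in (1.1) are dependent. The proof studies the spectrum of the resulting indefinite quadratic form. Independence of the machines forces its negative eigenvalues to outweigh its positive ones. A bound on the mode of such forms then allows all positive eigenvalues to be merged into one, which reduces the problem to the scalar theorem. A separate determinant inequality handles $S\le4$.

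Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their use and limitations. All proofs are in the Appendix.

**Notation.** $\mathcal H$ is a real separable Hilbert space with norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. The symbols $g,g_i,g_j'$ denote independent standard normal variables. Chi-squared variables that appear in a sum are independent of each other and of the other terms. We write $\preceq$ for the semidefinite order. Results of VCC are numbered as in the arXiv version.

## 2. A confidence ball from local estimates

Fix $\alpha$ and put $t=t_{S-1,1-\alpha/2}$.

1. Machine $s$ computes an estimate $\hat\theta^s$ of $\theta\in\mathcal H$ and sends it to the master.
2. The master computes
$$
\bar\theta=\frac1S\sum_{s=1}^S\hat\theta^s,\qquad
\hat\sigma^2=\frac1{S-1}\sum_{s=1}^S\|\hat\theta^s-\bar\theta\|^2 .
$$
3. It reports
$$
\mathcal B=\{\vartheta\in\mathcal H:\|\bar\theta-\vartheta\|\le t\hat\sigma/\sqrt S\}.
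\tag{2.1}
$$

No covariance matrix, density estimate or resampling is needed. With $U_s=\hat\theta^s-\theta$, the event $\theta\notin\mathcal B$ is
$$
\Big\|\sum_sU_s\Big\|^2>c\sum_s\|U_s\|^2,\qquad c=\frac{St^2}{S-1+t^2}.
\tag{2.2}
$$

## 3. Theoretical analysis

### 3.1. Gaussian local errors

The finite-sample results use one distributional condition.

**(G)** $U_1,\dots,U_S$ are independent centered Gaussian elements of $\mathcal H$. Their covariance operators are arbitrary and may be singular.

**Theorem 3.1.** *Assume (G). For every $S\ge2$ and $0<\alpha\le0.05$,*
$$P(\theta\in\mathcal B)\ge1-\alpha .$$
*Equality holds when all covariance operators equal the same operator of rank one. More generally, the inequality holds for every $\alpha$ that satisfies either*

*(i) $t^2\ge(S-1)\max(S-1,2)$, or*

*(ii) $\alpha\le0.08$ and $c\ge16/5$.*

Some restriction on $\alpha$ is necessary. Above $0.0833$ the assertion already fails in dimension one for large $S$ (Bakirov and Székely, 2006).

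Case (ii) comes from a more general comparison. For a symmetric $S\times S$ matrix $M$, consider the following condition.

**(M)** $M$ has at most one positive eigenvalue, and $M=B-C$, where $B\succeq0$, $C$ is diagonal, and $C_{ss}\ge\frac{16}5B_{ss}$ for every $s$.

**Theorem 3.2 (Reduction to one dimension).** *Assume (G) and (M). For every orthonormal basis $(e_i)$ of $\mathcal H$,*
$$
P\Big(\sum_{s,s'}M_{ss'}\langle U_s,U_{s'}\rangle>0\Big)
\le\sup_iP\Big(\sum_{s,s'}M_{ss'}\langle U_s,e_i\rangle\langle U_{s'},e_i\rangle>0\Big).
$$

The right side involves only the coordinates of the actual distribution. Any level guarantee for the scalar test therefore carries over to the joint test without a multiplicity correction. One consequence is a finite-sample region for the Behrens–Fisher problem in arbitrary dimension. Its scalar version is in Mickey and Brown (1966).

**Corollary 3.3.** *Consider two independent samples of sizes $S_1,S_2\ge5$. Each consists of i.i.d. Gaussian elements of $\mathcal H$, with means $\theta_1,\theta_2$ and arbitrary covariances. Define $\bar\theta_l$ and $\hat\sigma_l^2$ within each sample as in Section 2. If $\alpha\le0.05$ and $t=t_{\min(S_1,S_2)-1,\,1-\alpha/2}$, then*
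$$
P\Big(\|\bar\theta_1-\bar\theta_2-(\theta_1-\theta_2)\|^2
\le t^2\big(\hat\sigma_1^2/S_1+\hat\sigma_2^2/S_2\big)\Big)\ge1-\alpha .
$$

### 3.2. Approximately Gaussian local errors

The space $\mathcal H$, the number $S\ge2$ and all distributions may now depend on an index $n\to\infty$.

**Proposition 3.4.** *Fix $\alpha\le0.05$. Suppose that the errors $U_s$ can be coupled with independent centered Gaussian elements $G_s$ such that $v=\sum_sE\|G_s\|^2>0$ and*
$$
\sum_s\|U_s-G_s\|^2+\Big\|\sum_s(U_s-G_s)\Big\|^2=o_P(v).
\tag{3.1}
$$
*Then $\liminf_nP(\theta\in\mathcal B)\ge1-\alpha$.*

*In particular, this holds if $S$ and $\mathcal H$ are fixed, the machines are independent, and their errors, after a common rescaling, converge weakly to centered Gaussian elements that are not all zero.*

Only a relative approximation is required. No eigenvalue bound or anti-concentration assumption enters.

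### 3.3. Quantile regression processes

Machine $s$ holds $n$ i.i.d. observations of $(X,Y)$ from a law $P_s$, independently of the other machines. Let $\mathcal T=[\tau_L,\tau_U]\subset(0,1)$ and $\mathbf Z=\mathbf Z(X)\in\mathbb R^m$. Let $\hat\beta^s(\tau)$ be the local quantile regression estimator.

Choose a probability measure $\pi$ on $\mathcal T$ and a nonzero matrix $\Omega\succeq0$. Both are nonrandom and may depend on $n$. We use the Hilbert seminorm
$$
\|b\|^2=\int b(\tau)^\top\Omega\,b(\tau)\,\pi(d\tau).
\tag{3.2}
$$
The measure $\pi$ may be a point mass, be supported on a grid, or be continuous.

We impose the regularity conditions of VCC, with constants that do not depend on $s$ or $n$. The regressor bound is specialized to order $\sqrt m$.

**(A1)** $|\mathbf Z|\le C_0\sqrt m$, and the eigenvalues of $E_s[\mathbf Z\mathbf Z^\top]$ are bounded away from zero and infinity.

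**(A2)** The conditional density $f_s(y\mid x)$ and its derivative in $y$ exist and are uniformly bounded.

**(A3)** $f_s(Q_s(x;\tau)\mid x)\ge f_{\min}>0$ for $\tau\in\mathcal T$ and $x$ in the support, where $Q_s$ is the conditional quantile function.

The machines need to agree only on the target of inference.

**(H)** $Q_s(x;\tau)=\mathbf Z(x)^\top\beta_s(\tau)$ on $\mathcal T$, and there is a function $\beta$ with $\|\beta_s-\beta\|=0$ for all $s$.

Covariate distributions may differ between machines. So may any coefficients ignored by $\Omega$, such as intercepts, and any quantile levels ignored by $\pi$.

**Theorem 3.5.** *Assume (A1)–(A3), (H), $S\ge2$ and $Sm^4\log^3n=o(n)$. For fixed $\alpha\le0.05$, the ball (2.1), computed from $\hat\beta^1,\dots,\hat\beta^S$ in the seminorm (3.2), satisfies*
$$\liminf_nP(\beta\in\mathcal B)\ge1-\alpha .$$

With $N=Sn$, the rate condition follows from $S=o(N^{1/2}m^{-2}\log^{-2}N)$. This is the condition under which VCC obtain the oracle rule for a single contrast (their Corollary A.3). Joint inference therefore imposes no further restriction on $S$ or $m$.

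Nonlinear functionals can be treated in the same way.

**Corollary 3.6.** *Fix $S\ge2$, $\alpha\le0.05$ and $x_0$ with $\mathbf Z(x_0)\ne0$. Suppose that the independent machines share $Q(x_0;\cdot)$ on $\mathcal T$. Suppose also that each, regarded as a single sample, satisfies the sufficient conditions of Corollary 3.4 or 3.10 of VCC. Let $\hat Q^s(x_0;\cdot)$ be its spline-projected quantile estimator, and put*
$$
\hat F^s(y\mid x_0)=\tau_L+\int_{\mathcal T}1\{\hat Q^s(x_0;\tau)<y\}\,d\tau .
$$
*Then (2.1) has asymptotic coverage at least $1-\alpha$ for $Q(x_0;\cdot)$ in $L^2(\mathcal T)$. Computed from the $\hat F^s$, it has the same property for $F(\cdot\mid x_0)$ in $L^2\big((Q(x_0;\tau_L),Q(x_0;\tau_U))\big)$.*

## 4. Practical aspects of inference

**Simultaneous intervals.** Take $\Omega=I$ and let $\bar\beta$ be the pooled estimator. On the event $\beta\in\mathcal B$,
$$
\Big|\int w(\tau)\mathbf Z(x)^\top\{\bar\beta(\tau)-\beta(\tau)\}\,\pi(d\tau)\Big|
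\le|\mathbf Z(x)|\,\|w\|_{L^2(\pi)}\,\frac{t\hat\sigma}{\sqrt S}
$$
for all $x$ and $w$. With a point mass $\pi$, this is a band for a conditional quantile over all covariate values, even when $S<m$. With uniform $\pi$, it covers all conditional trimmed means over subintervals of $\mathcal T$ at once.

**Random heterogeneity.** By conditioning, Theorem 3.1 extends to errors that are independent and centered Gaussian given a random collection of covariance operators. It also covers independent centered Gaussian site effects with site-specific covariances.

**Size of the ball.** Independence and centering give the exact identity
$$E(t^2\hat\sigma^2/S)=t^2E\|\bar\theta-\theta\|^2 .$$
The root mean square radius is thus $t$ times the root mean square error, in every dimension. When many directions contribute equally, the error norm concentrates and the ball is conservative, by a factor of about $t$ in radius.

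**Other norms.** The results do not give a band in the supremum norm over $\tau$, and (1.1) is false for general norms. To see this, let the $U_s$ be standard normal vectors supported on disjoint blocks of $d$ coordinates, and use the $\ell_1$ norm. As $d\to\infty$,
$$\sqrt S\|\bar U\|/\hat\sigma\to S/(2\sqrt{S-1}).$$
For $S=20$ the limit is $2.29$, which exceeds $t_{19,0.975}=2.09$.

## Appendix A. Proofs for Section 3.1

We use three published results.

- **Bakirov and Székely (2006)**; see also Theorem 1 of Ibragimov and Müller (2010). For $\mathcal H=\mathbb R$, $S\ge2$ and $\alpha\le0.083$, inequality (1.1) holds under (G).
- **Yamazato (1978).** Self-decomposable distributions are unimodal. These include all real linear combinations of independent chi-squared variables.
- **Latała and Oleszkiewicz (1999).** If a symmetric closed convex set $K$ has centered Gaussian measure $P(|g|\le a)$, then $\lambda K$ has measure at most $P(|g|\le\lambda a)$ for $0\le\lambda\le1$.

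Differentiating a tail probability in the eigenvalues and then locating a mode is a device of Bock, Diaconis, Huffer and Perlman (1987) and Székely and Bakirov (2003). We apply it to indefinite forms.

### A.1. The spectrum of the quadratic form

Let $q=\sum_{s,s'}M_{ss'}\langle U_s,U_{s'}\rangle$. Its truncations $q_d$ to the first $d$ coordinates converge to $q$, so $P(q>0)\le\liminf_dP(q_d>0)$. We may therefore take $\mathcal H=\mathbb R^d$.

Write $U_s=A_s\gamma_s$ with independent standard normal vectors $\gamma_s$, and let $\mathbb A=\operatorname{diag}(A_1,\dots,A_S)$. Then $q$ is the Gaussian quadratic form with matrix
$$\Gamma=\mathbb A^\top(M\otimes I_d)\mathbb A .$$
Let $\mu_1\ge\dots\ge\mu_p>0$ be its positive eigenvalues, and let $\nu_1\ge\nu_2\ge\dots>0$ be the absolute values of its negative eigenvalues. We may assume $p\ge1$. In distribution,
$$
q=\sum_i\mu_ig_i^2-W,\qquad W=\sum_j\nu_jg_j'^2 .
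$$

**Lemma A.1.** *Under (M),*
$$
\sum_j\frac{\mu_1\nu_j}{\mu_1+\nu_j}\ge\frac{11}5\sum_i\mu_i .
\tag{A.1}
$$
*In particular, there are at least three negative eigenvalues.*

**Proof.** Rescale so that $\mu_1=1$. Write $\Gamma=\mathbb B-\mathbb C$ according to $M=B-C$, and put
$$D=I+\mathbb C,\qquad R=D^{-1/2}\mathbb BD^{-1/2}.$$
Since $I-\Gamma=D^{1/2}(I-R)D^{1/2}\succeq0$, we have $0\preceq R\preceq I$. The matrix $D$ is block diagonal, and each diagonal block of $\mathbb C$ dominates $16/5$ times that of $\mathbb B$. Hence
$$
\operatorname{tr}(I-D^{-1})=\operatorname{tr}(D^{-1}\mathbb C)\ge\tfrac{16}5\operatorname{tr}R .
\tag{A.2}
$$

Take a spectral decomposition $R=\sum_lr_lv_lv_l^\top$ with $r_1\le r_2\le\cdots$. Set
$$D_l=D^{1/2}\Big(I-\sum_{i\le l}r_iv_iv_i^\top\Big)D^{1/2}.$$
These matrices pass from $D$ to $I-\Gamma$ by negative rank-one steps. By interlacing, the intervals between corresponding eigenvalues of $D_l$ and $D_{l-1}$ have disjoint interiors. If $r_l<1$, then $\det D_l/\det D_{l-1}=1-r_l$. The intervals then have total logarithmic length $-\log(1-r_l)$.

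Consider $\varphi_1(a)=\min(1,1/a)$ and $\varphi_2(a)=(1-a)_+$. In the variable $x=\log a$, their derivatives have absolute values $e^{-x}1\{x>0\}$ and $e^x1\{x<0\}$. The integral of either over a set of length $\ell$ is at most $1-e^{-\ell}$. Therefore
$$
\operatorname{tr}\varphi_h(D_l)-\operatorname{tr}\varphi_h(D_{l-1})\le r_l,\qquad h=1,2 .
$$
This also holds when $r_l=1$, because both functions have total variation one.

Summing over $l$ and using $D\succeq I$ gives
$$
\sum_i\mu_i\le\operatorname{tr}R,\qquad
\sum_j\frac{\nu_j}{1+\nu_j}\ge\operatorname{tr}(I-D^{-1})-\operatorname{tr}R .
$$
Together with (A.2), this proves (A.1). Each term on the left of (A.1) is less than $\mu_1$, so there are at least three terms. ∎

### A.2. A bound on the mode

**Lemma A.2.** *Let $\mu_1\ge\dots\ge\mu_p>0$ with $p\ge2$, and let $W=\sum_j\nu_jg_j'^2$ have at least three terms, all with $\nu_j>0$. Every mode $w$ of*
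$$Y=\sum_i\mu_ig_i^2-W+\mu_1\chi_2^2+\mu_p\chi_2^2$$
*satisfies*
$$
w<2\sum_i\mu_i-\frac{10}{11}\sum_j\frac{\mu_1\nu_j}{\mu_1+\nu_j}.
$$

**Proof.** Rescale so that $\mu_1=1$, and put $\kappa=\mu_p$ and $\bar\mu=(1+\kappa)/2$. Write $Y=\sum_l\lambda_l\chi^2_{r_l}$, where $r_l=3$ for the two distinguished coefficients and $r_l=1$ otherwise. The characteristic function is $O(|u|^{-9/2})$, so the density $f$ is twice continuously differentiable.

For real $\lambda$ define
$$
f_\lambda(x)=Ef(x-\lambda\chi_2^2),\qquad\delta(\lambda)=1-\frac{f_\lambda(w)}{f(w)}\in[0,1].
$$
Fourier transformation gives
$$
f_\lambda+2\lambda f_\lambda'=f,\qquad xf(x)=\sum_lr_l\lambda_lf_{\lambda_l}(x).
\tag{A.3}
$$
Differentiate the second identity at $w$ and use the first, together with $f'(w)=0$. This gives $\sum_lr_l\delta(\lambda_l)=2$. Combining this with the second identity at $w$, we obtain
$$
w=\sum_lr_l\{\lambda_l+(\bar\mu-\lambda_l)\delta(\lambda_l)\}-2\bar\mu .
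\tag{A.4}
$$
We bound three kinds of summands.

*Step 1: the distinguished coefficients.* Unimodality gives $\delta(\kappa)\le\delta(1)$. Their total contribution is therefore
$$
3(1+\kappa)+\tfrac32(1-\kappa)\{\delta(\kappa)-\delta(1)\}\le3(1+\kappa).
$$

*Step 2: another positive coefficient $\mu\in[\kappa,1]$.* We show that it contributes at most $2\mu$. Since $\bar\mu-\mu\le(1-\mu)/2$, this is immediate for $\mu\ge1/3$.

Suppose $\mu<1/3$. Write $Y=\chi_3^2+Y'$, where the first term belongs to $\mu_1$. Let $\rho(y)\propto y_+^{1/2}e^{-y/2}$ be the $\chi_3^2$ density. Let $E^*$ denote expectation under the weight $\rho(w-Y')/f(w)$, and put $y=w-Y'$.

The variable $Y'$ has a bounded density and $\rho'$ is integrable. Hence $0=f'(w)=E\rho'(y)$, which says that $E^*(1/y)=1$. For $x\ge0$,
$$
\frac{f(w-x)}{f(w)}=e^{x/2}E^*(1-x/y)_+^{1/2}\ge e^{x/2}(1-x).
$$
Averaging over $x=\mu\chi_2^2$ yields $\delta(\mu)\le\mu(1+\mu)/(1-\mu)^2$. Thus
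$$
(\bar\mu-\mu)\delta(\mu)\le\frac{\mu(1+\mu)}{2(1-\mu)}\le\mu .
$$

*Step 3: a negative coefficient $-\nu$.* Let $\mathcal M(z)=Ee^{zY/2}$. For a function $u$ of at most linear growth on the imaginary axis, set
$$
\mathcal L(u)=\frac1{4\pi f(w)}\int_{\mathbb R}u(ix)\mathcal M(ix)e^{-ixw/2}\,dx .
$$
Fourier inversion gives
$$
\mathcal L(1)=1,\qquad\mathcal L(z)=0,\qquad\mathcal L\big((1-\lambda z)^{-1}\big)=1-\delta(\lambda).
$$

Take
$$u(z)=\frac{(1-z)^{3/2}(1-\kappa z)^{1/2}}{1+\nu z}.$$
Then $u\mathcal M$ is the integrable transform of another linear combination of independent chi-squared variables. Its density at $w$ is nonnegative, so $\mathcal L(u)\ge0$.

Let $\lambda=\cos^2\phi+\kappa\sin^2\phi$, with $\phi$ uniform on $[0,2\pi]$. Polar coordinates show that
$$\{(1-z)(1-\kappa z)\}^{-1/2}=E(1-\lambda z)^{-1}.$$
Hence $u=Eu_\lambda$, where, by partial fractions,
$$
u_\lambda(z)=\frac{(1-z)^2(1-\kappa z)}{(1+\nu z)(1-\lambda z)}
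=a_0+a_1z+\frac{a_2}{1+\nu z}+\frac{a_3}{1-\lambda z}.
$$
Here $a_0+a_2+a_3=1$ and
$$
a_2=\frac{(1+1/\nu)^2(1+\kappa/\nu)}{1+\lambda/\nu},\qquad
a_3=\frac{(1-1/\lambda)^2(1-\kappa/\lambda)}{1+\nu/\lambda}\ge0 .
$$
It follows that
$$\mathcal L(u_\lambda)=1-a_2\delta(-\nu)-a_3\delta(\lambda)\le1-a_2\delta(-\nu).$$
Average over $\phi$, using $Ea_2=(1+1/\nu)^{3/2}(1+\kappa/\nu)^{1/2}$. With $a=\nu/(1+\nu)$, we obtain
$$
\delta(-\nu)\le\frac{a\nu}{\sqrt{(\nu+1)(\nu+\kappa)}} .
$$

Put $h=\sqrt a$. The ratio of the arithmetic to the geometric mean of $\nu+1$ and $\nu+\kappa$ is at most $(h+h^{-1})/2$. Therefore
$$
-\nu+(\bar\mu+\nu)\delta(-\nu)
\le-a+a\,\frac{h(1-h)}{2(1+h)}<-\frac{10}{11}a ,
$$
where the last step uses $11h^2-9h+2>0$.

Inserting the three bounds in (A.4) proves the lemma. ∎

### A.3. Proof of Theorem 3.2

Put $\mu=\sum_i\mu_i$ and $G(y)=P(g^2>y)$. The function $G$ is convex on $[0,\infty)$.

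*Step 1: merging the positive eigenvalues.* Suppose $p\ge2$. Replace $(\mu_1,\mu_p)$ by $(\mu_1+x,\mu_p-x)$, where $x$ increases from $0$ to $\mu_p$, and keep $W$ fixed. Inequality (A.1) persists, since its left side increases and its right side is constant.

By Fourier inversion, $\partial P(q>0)/\partial\mu_i$ is the density of $q+\mu_i\chi_2^2$ at zero. By the first identity in (A.3), the derivative along the path is
$$-2(\mu_1-\mu_p)f'(0).$$
Here the coefficients take their current values, and $f$ is the density in Lemma A.2. That lemma and (A.1) place the mode of $f$ below zero, so $f'(0)\le0$. The probability is therefore nondecreasing along the path.

Repeating this until one positive coefficient remains gives
$$
P(q>0)\le EG(W/\mu),\qquad\sum_j\frac{\nu_j}{\mu+\nu_j}\ge2 .
\tag{A.5}
$$

*Step 2: adding a constant to numerator and denominator.* We claim that
$$
EG(W/\mu)\le EG\Big(\frac{W+\Delta}{\mu+\Delta}\Big)\qquad\text{for all }\Delta\ge0 .
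\tag{A.6}
$$
Let $V=W/\mu$. Since $-G'(y)\propto y^{-1/2}e^{-y/2}$, the tangent inequality for $G$ at $V$ reduces (A.6) to
$$E[\psi(V)e^{-V/2}]\ge0,\qquad\psi(y)=y^{1/2}-y^{-1/2}.$$

Under the normalized weight $e^{-V/2}$, the variable $V$ has the law of $\sum_jp_jg_j^2$, where $p_j=\nu_j/(\mu+\nu_j)\le1$. By (A.5), the vector $(p_j)$ dominates a convex combination of zero-one vectors with exactly two ones. Since $\psi$ is increasing and concave,
$$E\psi\Big(\sum_jp_jg_j^2\Big)\ge E\psi(\chi_2^2)=0 .$$
This proves (A.6).

*Step 3: comparison with the coordinates.* Write $\Gamma=\sum_i\Gamma_i$, where $\Gamma_i=\mathbb A^\top(M\otimes e_ie_i^\top)\mathbb A$ is the matrix of the $i$th scalar form $q_i$. Each $\Gamma_i$ has at most one positive eigenvalue. Let $\mathcal I$ be the set of indices for which it has one, and call that eigenvalue $\eta_i$.

Put $\eta=\sum_{i\in\mathcal I}\eta_i$ and $\omega_i=\eta_i/\eta$. The sum of the positive eigenvalues is subadditive, so $\Delta:=\eta-\mu\ge0$. For $i\in\mathcal I$, the variable $q_i/\eta_i$ has the law of $g^2-W_i$, where $W_i$ is a nonnegative Gaussian quadratic form independent of $g$.

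For $z>0$ define
$$
\varphi_z(\lambda)=\begin{cases}z\lambda,&\lambda\ge0,\\-\log(1-z\lambda),&\lambda<0.\end{cases}
$$
This function is increasing and convex, so its trace is monotone and convex on symmetric matrices. Since $\Gamma/\eta\preceq\sum_{i\in\mathcal I}\omega_i\Gamma_i/\eta_i$,
$$
\operatorname{tr}\varphi_z(\Gamma/\eta)\le\sum_{i\in\mathcal I}\omega_i\operatorname{tr}\varphi_z(\Gamma_i/\eta_i).
$$
Subtracting $z$, dividing by two and exponentiating gives
$$
Ee^{-z(W+\Delta)/(2\eta)}
\le\prod_{i\in\mathcal I}\big(Ee^{-zW_i/2}\big)^{\omega_i}
\le\sum_{i\in\mathcal I}\omega_iEe^{-zW_i/2}.
$$

Craig's formula, which follows from polar coordinates, states that $G(y)=E\exp\{-y/(2\cos^2\phi)\}$ for uniform $\phi$. Averaging over $z=1/\cos^2\phi$ therefore yields
$$
EG\Big(\frac{W+\Delta}{\mu+\Delta}\Big)\le\sum_{i\in\mathcal I}\omega_iP(q_i>0).
$$
Together with (A.5) and (A.6), this proves the theorem. ∎

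### A.4. A determinant inequality for few machines

In this subsection $M=\mathbf 1\mathbf 1^\top-cI$, $k=S-1$ and $b=c/(S-c)=t^2/k$. Condition (i) of Theorem 3.1 says that $b\ge\max(k,2)$, which implies $c\ge k$. By the Cauchy–Schwarz inequality,
$$
\Big|\sum_sy_s\Big|^2-c\sum_s|y_s|^2\le0\quad\text{whenever some }y_s=0 .
\tag{A.7}
$$

**Lemma A.3.** *If $b\ge\max(k,2)$, then $\Gamma$ has at least $kp$ negative eigenvalues, and*
$$
\prod_{i=1}^{kj}\nu_i\ge\prod_{i=1}^j(b\mu_i)^k,\qquad j=1,\dots,p .
\tag{A.8}
$$

**Proof.** *Step 1: reduction to $d=p=j$.* Let $\mathcal V$ be spanned by $j$ leading orthonormal eigenvectors of $\Gamma$. Let $\mathcal V_s$ be its projection on the $s$th block, and let $\Pi$ be the orthogonal projection onto $A_1\mathcal V_1$. On $\bigoplus_s\mathcal V_s$ consider
$$
\tilde q(x)=\Big|\sum_s\Pi A_sx_s\Big|^2-c\sum_s|\Pi A_sx_s|^2 .
$$
Applying (A.7) to the vectors $(I-\Pi)A_sx_s$ shows that $\tilde q(x)\ge x^\top\Gamma x$. In particular, $\tilde q$ is positive definite on $\mathcal V$.

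By (A.7) again, each map $x\mapsto\Pi A_sx_s$ is injective on $\mathcal V$. Hence $\Pi A_s$ is an isomorphism from $\mathcal V_s$ onto the range of $\Pi$, and both spaces have dimension $j$. The form $\tilde q$ thus has $j$ positive and $kj$ negative eigenvalues.

The min-max principle gives $\tilde\mu_i\ge\mu_i$ for $i\le j$, and $\tilde\nu_i\le\nu_i$ for $i\le kj$. It therefore suffices to prove (A.8) when $d=p=j$ and every $A_s$ is invertible.

*Step 2: a matrix inequality.* Suppose that $d\times d$ matrices $Y_s$ satisfy
$$
\Lambda:=\Big(\sum_sY_s\Big)^\top\Big(\sum_sY_s\Big)-c\sum_sY_s^\top Y_s\succ0 .
$$
We claim that
$$
\det\Lambda\le\{S(S-c)\}^d\prod_s|\det Y_s|^{2/S}.
\tag{A.9}
$$
The matrix $\sum_sY_s$ is invertible, and both sides of (A.9) scale equally under a common right multiplication. We may thus assume $Y_s=I+E_s$ with $\sum_sE_s=0$. Then
$$
\Lambda=S(S-c)(I-L),\qquad L=\frac bS\sum_sE_s^\top E_s\prec I .
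$$
Because the $E_s$ sum to zero,
$$E_s^\top E_s\preceq\frac kS\sum_{s'}E_{s'}^\top E_{s'}\preceq L .$$

For every integer $l\ge2$,
$$
|\operatorname{tr}E_s^l|\le\operatorname{tr}(E_s^\top E_s)^{l/2}\le\operatorname{tr}\big(E_s^\top E_sL^{l/2-1}\big).
$$
The first inequality is Hölder's. The second is trivial for $l=2$ and follows from operator monotonicity of the square root for $l=3$. For $l\ge4$, it follows by applying Jensen's inequality to $L$ along each eigenvector of $E_s^\top E_s$.

Now expand the logarithms. The linear terms cancel. If $x_1,\dots,x_d$ are the eigenvalues of $L^{1/2}$, then $b\ge2$ gives
$$
\frac2S\sum_s\log\det(I+E_s)\ge-\frac2b\sum_{l\ge2}\frac{\operatorname{tr}L^{l/2}}l
\ge\sum_i\{\log(1-x_i)+x_i\}\ge\log\det(I-L).
$$
This proves (A.9).

*Step 3: conclusion.* Arrange orthonormal eigenvectors for the $d$ positive eigenvalues as the columns of a matrix with blocks $V_1,\dots,V_S$. Since $\sum_sV_s^\top V_s=I$, concavity of $\log\det$ gives $\prod_s|\det V_s|^{2/S}\le S^{-d}$. Applying (A.9) with $Y_s=A_sV_s$ yields
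$$
\prod_i\mu_i\le(S-c)^d\prod_s|\det A_s|^{2/S}.
$$
On the other hand,
$$
\prod_i\mu_i\prod_l\nu_l=|\det\Gamma|=\{(S-c)c^k\}^d\prod_s|\det A_s|^2 .
$$
Eliminating the determinants proves (A.8). ∎

### A.5. Proof of Theorem 3.1

*Case (i).* The partial sums of $\log\nu_i$ are concave in the number of terms. Hence (A.8) implies that $(\log\nu_i)_{i\le kp}$ weakly majorizes the vector in which each $\log(b\mu_i)$ is repeated $k$ times.

For $y>0$, the function
$$a\mapsto P\Big(\sum_{i\le kp}e^{a_i}g_i^2\le y\Big)$$
is symmetric and coordinatewise decreasing. It is also log-concave by Prékopa's theorem, since $\log g^2$ has a log-concave density and $\{x:\sum_ie^{x_i}\le y\}$ is convex. It therefore decreases under weak majorization; compare Yu (2011). Consequently
$$
P(q>0)\le P\{Y_0>b(Y_1+\dots+Y_k)\},
$$
where $Y_0,\dots,Y_k$ are independent copies of $\sum_i\mu_ig_i^2$.

Let $\xi_i$ be the increasing transform of $Y_i$ that has the law of $|g|$. The Latała–Oleszkiewicz inequality gives $\xi_i^2/\xi_0^2\le Y_i/Y_0$ whenever $Y_i\le Y_0$. Since $b\ge1$, this applies to every $i$ on the event above. Therefore
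$$
P(q>0)\le P\{\xi_0^2>b(\xi_1^2+\dots+\xi_k^2)\}=\alpha .
$$

*Case (ii).* The matrix $M=\mathbf 1\mathbf 1^\top-cI$ satisfies (M). Apply Theorem 3.2 to (2.2), and then apply the Bakirov–Székely theorem to each coordinate.

*Every $\alpha\le0.05$ is covered.* It suffices to check $\alpha=0.05$. For $S=2,3,4$, the values of $t^2$ exceed $161$, $18.5$ and $10.1$, so (i) holds strictly.

For $S\ge5$, note that $St^2/(S-1+t^2)$ increases in both $S$ and $t>1$. Since Student quantiles decrease with the degrees of freedom, we have the following bounds.

| $S$ | 5 | 6 | 7–9 | 10–17 | $\ge18$ |
|---|---|---|---|---|---|
| lower bound on $t^2$ | 7.70 | 6.60 | 5.31 | 4.49 | 3.84 |
| lower bound on $c$ | 3.29 | 3.41 | 3.28 | 3.32 | 3.31 |

Thus (ii) holds, with $c\ge3.28$.

The equality statement is Student's theorem. ∎

### A.6. Proof of Corollary 3.3

Miscoverage is the event that
$$
\|\bar U_1-\bar U_2\|^2+\sum_{l=1}^2\frac{t^2\|\bar U_l\|^2}{S_l-1}
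-\sum_{l=1}^2\frac{t^2}{S_l(S_l-1)}\sum_{s\in\text{sample }l}\|U_s\|^2>0 .
$$
Let $B$ be the matrix of the first two terms and $C$ that of the subtracted term. For $s$ in sample $l$,
$$C_{ss}/B_{ss}=S_lt^2/(S_l-1+t^2)\ge3.28 .$$
In its original form, $M=B-C$ is a rank-one matrix minus a positive semidefinite one. Hence (M) holds.

In a nondegenerate coordinate, the sample means are independent of the sample variances. The miscoverage there is
$$EG\Big(t^2\sum_lw_l\frac{\chi^2_{S_l-1}}{S_l-1}\Big)$$
for some weights $w_l\ge0$ that sum to one. By convexity of $G$, this is at most $\alpha$. Theorem 3.2 completes the proof. ∎

## Appendix B. Proofs for Sections 3.2 and 3.3

### B.1. Proof of Proposition 3.4

The variable $V=v^{-1}\sum_s\|G_s\|^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights that sum to one. Hence
$$
P(V\le\varepsilon)\le e\,Ee^{-V/\varepsilon}\le e(1+2/\varepsilon)^{-1/2}.
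$$
The left side of (3.1) is therefore $o_P(\sum_s\|G_s\|^2)$. For fixed $\alpha$, the constant $c$ is bounded in $S$. By (2.2), for every small fixed $\delta>0$,
$$
P(\theta\notin\mathcal B)\le P\Big(\Big\|\sum_sG_s\Big\|^2>(c-\delta)\sum_s\|G_s\|^2\Big)+o(1).
$$

Let $p_S(x)=P(Su_1^2>x)$, where $u$ is uniform on the unit sphere of $\mathbb R^S$. This is the Student level that corresponds to the threshold $x$, so $p_S(c)=\alpha$. The functions $p_S$ are continuous and converge uniformly to $G$. They are thus uniformly equicontinuous.

The conditions checked in Section A.5 hold with a margin that is uniform in $S$. For small $\delta$, Theorem 3.1 therefore bounds the last probability by $p_S(c-\delta)$. Let $n\to\infty$ and then $\delta\downarrow0$.

The final assertion follows from Skorokhod's representation and the scale invariance of (2.2). ∎

### B.2. Proof of Theorem 3.5

Normalize $\operatorname{tr}\Omega=1$, so that $\|b\|\le\sup_\tau|b(\tau)|$. Define
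$$
J_s(\tau)=E_s[\mathbf Z\mathbf Z^\top f_s(Q_s(X;\tau)\mid X)],\qquad
\zeta_{is}(\tau)=J_s(\tau)^{-1}\mathbf Z_{is}\big(\tau-1\{Y_{is}\le Q_s(X_{is};\tau)\}\big).
$$

*Step 1: linearization.* We use Theorem S.6.1 of VCC, with zero approximation error and $\kappa_n=3\log n$. Under (A1)–(A3) and $m^2\log n=o(n)$, it gives
$$
\hat\beta^s-\beta_s=\frac1n\sum_i\zeta_{is}+\rho_s+r_s .
$$
Uniformly in $s$, with probability $1-O(n^{-3})$,
$$
\sup_\tau|\rho_s|\le Cm^{3/2}\frac{\log n}n,\qquad
\sup_\tau|r_s|\le Cm\Big(\frac{\log n}n\Big)^{3/4}.
$$
Moreover, $\sup_\tau|r_s|\le C\sqrt m$ almost surely, and $\sup_\tau|Er_s|\le Cm^2\log n/n$.

A union bound and independence across machines give
$$
\sum_s\|\rho_s\|^2+\Big\|\sum_s\rho_s\Big\|^2=O_P\Big(\frac{S^2m^3\log^2n}{n^2}\Big)
$$
and
$$
E\Big[\sum_s\|r_s\|^2+\Big\|\sum_sr_s\Big\|^2\Big]
=O\Big(\frac{Sm^2\log^{3/2}n}{n^{3/2}}+\frac{S^2m^4\log^2n}{n^2}\Big).
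$$
Both rates are $o(S/n)$, because $Sm^4\log^3n=o(n)$.

*Step 2: discretization.* By (A1)–(A3), the eigenvalues of $J_s(\tau)$ are bounded away from zero and infinity, and $J_s$ is Lipschitz in operator norm. Hence
$$\operatorname{Cov}\{\zeta_{is}(\tau)-\zeta_{is}(\tau')\}\preceq C|\tau-\tau'|I .$$

Divide $\mathcal T$ into $L=\lceil n^{1/4}\rceil$ equal intervals. Let $\tilde\zeta_{is}$ be the step function that agrees with $\zeta_{is}$ at their left endpoints. It is centered and takes values in a space of dimension at most $mL$. It satisfies
$$
E\|\zeta_{is}-\tilde\zeta_{is}\|^2\le C/L,\qquad
\|\tilde\zeta_{is}\|\le C\sqrt m,\qquad E\|\tilde\zeta_{is}\|^2\asymp1 .
$$

*Step 3: coupling.* Zhai (2018) proved the following. For centered i.i.d. vectors in $\mathbb R^d$ with norm at most $a$, the quadratic Wasserstein distance between their normalized sum and the Gaussian law with the same covariance is at most $5a\sqrt d\,(1+\log n)/\sqrt n$.

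We can therefore construct, independently across machines, centered Gaussian elements $G_s$ with the covariance of $n^{-1}\sum_i\tilde\zeta_{is}$, such that
$$
E\Big\|\frac1n\sum_i\zeta_{is}-G_s\Big\|^2
\le\frac Cn\Big(\frac1L+\frac{m^2L\log^2n}n\Big)=o(1/n).
$$
These differences are independent and centered, so their sum has second moment $o(S/n)$.

By (H), $\|\beta_s-\beta\|=0$. Thus (3.1) holds with $v\asymp S/n$, and Proposition 3.4 applies. ∎

### B.3. Proof of Corollary 3.6

Apply Corollaries 3.4 and 3.5, or Corollary 3.10, of VCC to each machine separately. After multiplication by $\sqrt n/|\mathbf Z(x_0)|$, each local error converges weakly in the supremum norm to a nonzero centered Gaussian process. This holds for both $\hat Q^s$ and $\hat F^s$.

The domains are bounded, so the convergence also holds in the stated $L^2$ spaces. The last assertion of Proposition 3.4 completes the proof. ∎
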